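# The fused Kolmogorov filter: A short proof of the sure screening property

Claude

*Autonomous unpublished manuscript*

**Abstract.** Mai and Zou (2015) proved that the fused Kolmogorov filter retains all important covariates with high probability, whether the response is sliced at its population quantiles or at its sample quantiles. We give a short proof of their theorem under the same conditions. Conditionally on the responses, the observations in each sample slice directly estimate the covariate distribution in the matching population slice. One argument therefore covers both filters, and no intermediate statistic is needed. The only result we quote is the Dvoretzky–Kiefer–Wolfowitz inequality for i.i.d. samples. The resulting bound has explicit constants and smaller logarithmic prefactors than the original.

## 1. Introduction

Suppose that a response $Y$ is observed together with a large number of covariates $\mathbf X=(X_1,\ldots,X_p)^{\mathrm T}$. As in Li, Zhong and Zhu (2012), the important covariates are those indexed by

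$$
\mathbf D=\{j:\text{the conditional distribution of }Y\text{ given }\mathbf X\text{ depends on }X_j\}.
$$

A screening method reduces the dimension by selecting a set $\hat{\mathbf D}$ of moderate size. It has the sure screening property [Fan and Lv (2008)] if $\mathbf D\subset\hat{\mathbf D}$ with probability tending to one.

For a binary response, the Kolmogorov filter [Mai and Zou (2013)] ranks covariates by their two-sample Kolmogorov–Smirnov statistics. The fused Kolmogorov filter [Mai and Zou (2015)] cuts a continuous response at its sample quantiles, takes the largest such statistic over pairs of slices, and sums over several slicing schemes. Theorem 1 of the latter paper establishes sure screening for this filter and for an oracle version that cuts at the population quantiles.

The main difficulty is that the slices depend on the data. The original proof treats the oracle filter separately, using a lemma from Mai and Zou (2013). For the actual filter, it introduces the population statistic of the random partition and shows that the sample statistic is close to it (their Lemma 5). It then compares this random quantity with the oracle population statistic (their Lemma 6). One direction of that comparison passes through an unsliced statistic, and the other tracks extremal response values across the two partitions.

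Several later papers build on this work. Yan and Tang (2016) use the same two-stage decomposition for a fused mean-variance filter. Kim and Shin (2017) avoid estimated quantiles by changing to a cumulatively sliced statistic. Xia and Yang (2023) use the fused filter, under the original conditions, as the first stage of a selection procedure. Jha et al. (2026) study Kolmogorov–Smirnov screening with a known partition. We know of no other proof of the original theorem.

Our aim is to remove the two-stage decomposition. We compare distributions slice by slice, before taking any maximum over slices. This requires one elementary lemma about the responses and one about empirical distribution functions, both proved below.

Section 2 explains the idea and defines the filters. Section 3 states the theorem and examines its conditions, and Section 4 compares the two proofs. The complete proof is in the Appendix.

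## 2. Method

### 2.1. Motivation

We keep the standing assumption of Mai and Zou (2015, Section 2.1) that $Y$ has a continuous cumulative distribution function (CDF) $F_Y$. Discrete responses are treated in Remark 2. The covariates may have any distribution. Write $F_j(\cdot\mid y)$ for the conditional CDF of $X_j$ given $Y=y$, and $\|\cdot\|$ for the supremum norm.

Given a number of slices $G$, choose $-\infty=a_0<a_1<\cdots<a_G=\infty$ with $F_Y(a_l)=l/G$. The population slices are $A_l=[a_{l-1},a_l)$ for $l=1,\ldots,G$, where an infinite endpoint is always omitted. Put

$$
F_j(x\mid A_l)=\Pr(X_j\le x\mid Y\in A_l),\qquad
K_j^{(o)}(G)=\max_{l,l'}\|F_j(\cdot\mid A_l)-F_j(\cdot\mid A_{l'})\|.
$$

Thus $K_j^{(o)}(G)$ is the diameter of a set of $G$ functions. Moving each function by less than $r$ changes the diameter by less than $2r$, so it suffices to estimate each $F_j(\cdot\mid A_l)$.

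With high probability, the $l$th sample slice and $A_l$ fit together inside one interval of probability at most $2/G$. If $F_j(\cdot\mid y)$ varies little on such intervals, then every observation in the sample slice has a conditional CDF close to $F_j(\cdot\mid A_l)$. This includes the observations whose responses fall outside $A_l$. The sample slice can therefore be treated as a slightly perturbed sample from $F_j(\cdot\mid A_l)$.

### 2.2. The fused Kolmogorov filter

Let $(\mathbf X^k,Y^k)$, $k=1,\ldots,n$, be i.i.d. copies of $(\mathbf X,Y)$, with $n\ge3$. We discard the null event that two responses coincide. Because slices are closed on the left, it is convenient to set $\hat F_Y(y)=n^{-1}\#\{k:Y^k<y\}$.

Both filters use slices $B_l=[c_{l-1},c_l)$ with $c_0=-\infty$ and $c_G=\infty$. The oracle filter takes $c_l=a_l$. The actual filter takes $c_l$ to be the sample $l/G$-quantile, for example the $\lceil nl/G\rceil$th smallest response. Any quantile convention is allowed under which $c_l$ is a function of the responses and $|\hat F_Y(c_l)-l/G|\le1/n$.

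Let $\hat F_j(\cdot\mid B_l)$ be the empirical CDF of those $X_j^k$ for which $Y^k\in B_l$, defined arbitrarily if there are none. For slicing schemes with $G_1,\ldots,G_N$ slices, set

$$
\hat K_j(G)=\max_{l,l'}\|\hat F_j(\cdot\mid B_l)-\hat F_j(\cdot\mid B_{l'})\|,\qquad
\hat K_j=\sum_{i=1}^N\hat K_j(G_i).
$$

The filter keeps the $d_n$ indices with the largest $\hat K_j$, breaking ties arbitrarily. The selected set is denoted by $\hat{\mathbf D}(\mathrm{oracle})$ for the oracle filter and by $\hat{\mathbf D}$ for the actual filter.

## 3. Theory

### 3.1. Main theorem

The assumptions are those of Mai and Zou (2015).

**Regularity conditions.**

(C1) For some set $\mathbf S\supset\mathbf D$,

$$
\Delta_{\mathbf S}=\min_i\Big(\min_{j\in\mathbf S}K_j^{(o)}(G_i)-\max_{j\notin\mathbf S}K_j^{(o)}(G_i)\Big)>0.
$$

(C2) With $G_{\min}=\min_iG_i$, the bound

$$
\|F_j(\cdot\mid y)-F_j(\cdot\mid y')\|\le\Delta_{\mathbf S}/8
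$$

holds for every $j$ whenever $y$ and $y'$ lie in a common interval $[b_1,b_2)$ with $F_Y(b_2)-F_Y(b_1)\le2/G_{\min}$.

Allowing infinite endpoints in (C2) makes no difference, since any two points of an interval lie in a bounded subinterval of the same form.

**Theorem 1.** *Suppose that* (C1) *and* (C2) *hold, that $\max_iG_i\le\lceil\log n\rceil$ and that $d_n\ge|\mathbf S|$. Put*

$$
\eta_0=4Np(\log n)\exp\Big(-\frac{n\Delta_{\mathbf S}^2}{128\log n}\Big)+2\exp\Big(-\frac{n}{128\log^2n}\Big).
$$

*Then:*

1. *The oracle filter satisfies $\Pr(\mathbf D\subset\hat{\mathbf D}(\mathrm{oracle}))\ge1-\eta_0$.*
2. *The actual filter satisfies $\Pr(\mathbf D\subset\hat{\mathbf D})\ge1-\eta_0$.*

*In particular, both filters have the sure screening property if*

$$
\Delta_{\mathbf S}\gg\sqrt{\frac{\log n\,\log(pN\log n)}{n}}.\tag{1}
$$

**Remark 1.** The failure probability in Theorem 1 of Mai and Zou (2015) is

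$$
\eta=CNp(\log^2n)\exp\Big(-C\frac{n\Delta_{\mathbf S}^2}{\log n}\Big)+CN(\log^2n)\exp\Big(-C\frac{n}{\log^2n}\Big),
$$

where each $C$ stands for an unspecified positive constant. Taking $4$ in the prefactors and $1/128$ in the exponents gives $\eta_0\le\eta$. Hence Theorem 1 contains their result. It also saves a factor $\log n$ in the first term and a factor $N\log^2n$ in the second.

**Remark 2.** For categorical or count responses the slices are fixed in advance, so that $B_l=A_l$. This case is easier. Define $K_j^{(o)}$ from these slices, and suppose that each has probability at least $q>0$. Inequality (2) of the Appendix, applied to the responses with $\varepsilon=q/4$, gives every slice at least $nq/2$ observations, except with probability $2e^{-nq^2/8}$. Given the slice labels of one scheme, the values of $X_j$ in $A_l$ are i.i.d. with CDF $F_j(\cdot\mid A_l)$. Applying (2) to them with $\varepsilon=\Delta_{\mathbf S}/4$ shows that the estimate (4) below holds for all covariates and slices, except with probability at most

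$$
2Np\lceil\log n\rceil e^{-nq\Delta_{\mathbf S}^2/16}+2e^{-nq^2/8}.
$$

The last paragraph of the proof of Theorem 1 then applies unchanged. This bound is at most $\eta$, with suitable constants, whenever $q\log n$ is bounded below. It needs neither (C2) nor continuity of $F_Y$.

### 3.2. Comments on the regularity conditions

Each condition is used once. Condition (C2) makes the observations in $B_l$ nearly distributed as $F_j(\cdot\mid A_l)$, and condition (C1) converts accurate estimation into a correct ranking.

Together, the conditions require fairly fine slicing. Two adjacent population slices have total probability $2/G_i$, so by (C2) their CDFs differ by at most $\Delta_{\mathbf S}/8$. For $j\in\mathbf S$ this gives

$$
\Delta_{\mathbf S}\le K_j^{(o)}(G_i)\le(G_i-1)\Delta_{\mathbf S}/8,
$$

and so $G_{\min}\ge9$. This restriction applies equally to the original theorem and plays no part in our proof.

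The conditions can nevertheless be met. Let $Y$ be uniform on $(0,1)$, let $X_1$ given $Y$ be Bernoulli with mean $Y$, and let the other covariates be independent of $(X_1,Y)$. With $\mathbf S=\mathbf D=\{1\}$ we have $\Delta_{\mathbf S}=1-1/G_{\min}$. The left side of (C2) is at most $2/G_{\min}$, so both conditions hold once $G_{\min}\ge17$.

## 4. Discussion

The proof shares three ingredients with that of Mai and Zou (2015): the Dvoretzky–Kiefer–Wolfowitz (DKW) inequality, the view of a slice CDF as an average of conditional CDFs, and the final ranking step. Our Lemma 1 is a variant of their Lemma 4. The difference is that we center each empirical CDF at the population slice from the outset. The population statistic of the random partition, the unsliced statistic and the extremal-point argument of their Lemma 6 then become unnecessary. So do the separate analysis of the oracle filter and the lemma it imports.

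The two supporting devices are known. Conditioning on the variable used for sorting is standard in the theory of induced order statistics [Bhattacharya (1974)], and Kim and Shin (2017) also condition on their sliced variable. Reducing nonidentically distributed observations to uniform ones is classical [Shorack and Wellner (1986), Chapter 25]. The closest statement to our Lemma 2 that we know is Lemma B.4 of Ashlagi, Braverman and Zhao (2023), also proved through uniform variables. It has $2\delta$ in place of $\delta$, which would use up the whole margin available in (4), so we prove the form we need.

## Appendix: Technical proofs

Write $\Delta=\Delta_{\mathbf S}$ and $L=\lceil\log n\rceil$, so that $G_i\le L\le2\log n$.

We use the DKW inequality [Dvoretzky, Kiefer and Wolfowitz (1956)] with the constant of Massart (1990): if $\hat F$ is the empirical CDF of $m$ i.i.d. variables with CDF $F$, then

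$$
\Pr(\|\hat F-F\|\ge\varepsilon)\le2e^{-2m\varepsilon^2}\qquad\text{for all }\varepsilon>0.\tag{2}
$$

The norm is unchanged when both functions are replaced by their left limits, so (2) also applies to $\hat F_Y$.

**Lemma 1.** *For either filter there is an event $E$, determined by the responses, with $\Pr(E^c)\le2e^{-n/(32L^2)}$, on which the following hold for all $G\in\{G_1,\ldots,G_N\}$ and $1\le l\le G$:*

(a) *$B_l$ contains at least $n/(2L)$ responses;*

(b) *$A_l\cup B_l$ lies in an interval $[b_1,b_2)$ with $F_Y(b_2)-F_Y(b_1)\le2/G$.*

**Lemma 2.** *Let $Z_1,\ldots,Z_m$ be independent, with CDFs $Q_1,\ldots,Q_m$ and empirical CDF $\hat Q$. If $Q$ is a CDF with $\|Q_k-Q\|\le\delta$ for all $k$, then*

$$
\Pr(\|\hat Q-Q\|\ge\delta+\varepsilon)\le2e^{-2m\varepsilon^2}\qquad\text{for all }\varepsilon>0.
$$

We derive the theorem first and then prove the lemmas.

**Proof of Theorem 1.** Consider either filter. Condition on the responses, assume that $E$ occurs, and fix $j$, $G=G_i$ and $l$. Since $2/G\le2/G_{\min}$, Lemma 1(b) shows that (C2) applies to every $y\in B_l$ and $y'\in A_l$. Averaging over $y'$ under the law of $Y$ given $Y\in A_l$ yields

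$$
\|F_j(\cdot\mid y)-F_j(\cdot\mid A_l)\|\le\Delta/8\qquad\text{for all }y\in B_l.\tag{3}
$$

Given the responses, the set $\{k:Y^k\in B_l\}$ is fixed, and it has at least $n/(2L)$ elements by Lemma 1(a). Because the pairs $(X_j^k,Y^k)$ are i.i.d., the $X_j^k$ are conditionally independent with CDFs $F_j(\cdot\mid Y^k)$. By (3), Lemma 2 applies with $\delta=\varepsilon=\Delta/8$. It gives

$$
\|\hat F_j(\cdot\mid B_l)-F_j(\cdot\mid A_l)\|<\Delta/4,\tag{4}
$$

except with conditional probability at most $2e^{-n\Delta^2/(64L)}$. There are at most $NpL$ triples $(i,j,l)$. Taking a union bound and integrating over the responses, we find that (4) holds for all of them, except with probability at most

$$
2NpL\,e^{-n\Delta^2/(64L)}+2e^{-n/(32L^2)}\le\eta_0.
$$

The second term of $\eta_0$ tends to zero. The first equals $4\exp\{\log(pN\log n)-n\Delta^2/(128\log n)\}$, which tends to zero under (1).

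Finally, suppose that (4) holds for all triples. The triangle inequality gives $|\hat K_j(G_i)-K_j^{(o)}(G_i)|<\Delta/2$ for all $i$ and $j$. By (C1), it follows that $\hat K_j(G_i)>\hat K_{j'}(G_i)$ whenever $j\in\mathbf S$ and $j'\notin\mathbf S$. Summing over $i$ gives $\hat K_j>\hat K_{j'}$. Since $d_n\ge|\mathbf S|$, the selected set contains $\mathbf S$, and hence $\mathbf D$. $\square$

**Proof of Lemma 1.** If $n<8L$, the stated bound exceeds one and we take $E=\varnothing$. Otherwise let $E=\{\|\hat F_Y-F_Y\|\le1/(8L)\}$, which has the required probability by (2).

By the definition of the cut points, one of $F_Y(c_l)$ and $\hat F_Y(c_l)$ is within $1/n\le1/(8L)$ of $l/G$. On $E$, both are therefore within $1/(4L)$ of $l/G$. Since $G\le L$, the fraction of responses in $B_l$ is

$$
\hat F_Y(c_l)-\hat F_Y(c_{l-1})\ge\frac1G-\frac1{2L}\ge\frac1{2L},
$$

which is (a). For (b), take $b_1=\min(a_{l-1},c_{l-1})$ and $b_2=\max(a_l,c_l)$. Then

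$$
F_Y(b_2)-F_Y(b_1)\le\frac1G+\frac1{2L}\le\frac2G.\qquad\square
$$

**Proof of Lemma 2.** We may take $Z_k=\inf\{x:Q_k(x)\ge U_k\}$ with $U_1,\ldots,U_m$ i.i.d. uniform on $(0,1)$. Then $Z_k\le x$ exactly when $U_k\le Q_k(x)$. Let $\hat U$ be the empirical CDF of the $U_k$, and put $W=\sup_{0\le t\le1}|\hat U(t)-t|$. We have $\hat U(t)\le t+W$ for all $t\ge0$ and $\hat U(t)\ge t-W$ for all $t\le1$. Hence, for every $x$,

$$
Q(x)-\delta-W\le\hat U\big(Q(x)-\delta\big)\le\hat Q(x)\le\hat U\big(Q(x)+\delta\big)\le Q(x)+\delta+W.
$$

Thus $\|\hat Q-Q\|\le\delta+W$, and $\Pr(W\ge\varepsilon)\le2e^{-2m\varepsilon^2}$ by (2). $\square$

## References

Ashlagi, I., Braverman, M. and Zhao, G. (2023). Welfare distribution in two-sided random matching markets. arXiv:2302.08599.

Bhattacharya, P. K. (1974). Convergence of sample paths of normalized sums of induced order statistics. *Ann. Statist.* **2** 1034–1039.

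Dvoretzky, A., Kiefer, J. and Wolfowitz, J. (1956). Asymptotic minimax character of the sample distribution function and of the classical multinomial estimator. *Ann. Math. Statist.* **27** 642–669.

Fan, J. and Lv, J. (2008). Sure independence screening for ultrahigh dimensional feature space. *J. R. Stat. Soc. Ser. B* **70** 849–911.

Jha, S., Muralimohan, R., Athauda Arachchi, P. and Bhattacharjee, A. (2026). Cluster-based dimensionality reduction by nonparametric distributional screening. arXiv:2609.06854.

Kim, A. K. H. and Shin, S. J. (2017). The cumulative Kolmogorov filter for model-free screening in ultrahigh dimensional data. arXiv:1701.01560.

Li, R., Zhong, W. and Zhu, L. (2012). Feature screening via distance correlation learning. *J. Amer. Statist. Assoc.* **107** 1129–1139.

Mai, Q. and Zou, H. (2013). The Kolmogorov filter for variable screening in high-dimensional binary classification. *Biometrika* **100** 229–234.

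Mai, Q. and Zou, H. (2015). The fused Kolmogorov filter: A nonparametric model-free screening method. *Ann. Statist.* **43** 1471–1497.

Massart, P. (1990). The tight constant in the Dvoretzky–Kiefer–Wolfowitz inequality. *Ann. Probab.* **18** 1269–1283.

Shorack, G. R. and Wellner, J. A. (1986). *Empirical Processes with Applications to Statistics*. Wiley, New York.

Xia, S. and Yang, Y. (2023). A model-free feature selection technique of feature screening and random forest based recursive feature elimination. arXiv:2302.07449.

Yan, X.-D. and Tang, N.-S. (2016). Fused mean-variance filter for feature screening. arXiv:1612.08363.
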